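# Sparse Control Packets Attain the Minimum Bit Rate for High-Order Lightly Damped Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

In packetized predictive control, sequences of future plant inputs are sent over an erasure channel to a buffer at the actuator. Nagahara, Quevedo and Østergaard found in simulations that sparse packets save bits under memoryless scalar coding. We prove that, for a class of plants, such packets are asymptotically optimal among all causal coding schemes. The plants have one input, Gaussian disturbances, and a growing number of slowly decaying or slowly growing oscillatory modes with separated, non-resonant frequencies. The cost is a weighted sum of modal variances, set at a level at which all modes need comparable active damping. Consecutive dropouts are bounded.

We find the minimum rate per packet to first order, and attain it with matching pursuit and entrywise entropy coding. If the input gains satisfy a matching condition, the decoded entries are applied directly to the plant. Otherwise, under a stronger separation condition, one fixed filter suffices. Plants that are not uniformly damped also use an occasional refresh step. Scalar-coded packets in which every used entry carries at least a fixed amount of entropy miss the minimum by a constant factor.

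## 1 Introduction

A controller that reaches its actuator through a network must cope with both lost packets and a limited bit rate. *Packetized predictive control* (PPC) [4, 5] deals with losses by placing the next $N$ inputs in every packet. The actuator stores the latest packet and plays it out. This keeps the actuator simple, but makes the packets long.

Nagahara, Quevedo and Østergaard [1] proposed to compress the packets by making them sparse. They select a few nonzero entries by a greedy pursuit and code the entries separately. In their example this halves the bit rate of a quadratic design. Their theorems, and those of the sequels [2, 3], concern stability. They leave open whether sparsity provably saves bits, and how much is lost relative to the best possible code.

This paper answers both questions for plants with many slow oscillatory modes, a standard model of flexible structures. In the limit described in Section 2, nothing is lost to first order, and dense packets are strictly worse. The reason is that the plant acts as the decoder. Pulses applied at different times move the state in nearly orthogonal directions, so the position of a pulse selects a codeword from the controllability matrix.

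The tradeoff between rate and quadratic cost has been studied in [6–10]. Our lower bound uses the entropy power method, as in [8]. The schemes in that literature come within an additive gap of the lower bounds. They rely on a receiver that runs an estimator or a general decoder, and they reduce the loss of scalar quantization by coding vectors. Our main contribution is to reach the limit without either device.

The source-coding mechanism is also known. Describing the extreme coordinates of a Gaussian vector is efficient at low rate [11, 13], and repeating this with fresh dictionaries attains the Gaussian rate-distortion function [12–14]. In those works the designer chooses the dictionary and compresses one vector. Here the plant fixes the dictionary. The residual is fed back through the same dictionary forever, so its distribution is unknown, and the state must also stay small between pulses. We handle this with a relative entropy inequality for the closed loop (Proposition 5.3).

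Section 2 describes the model, and Section 3 the packet design. Section 4 states the results and proves the lower bounds. Section 5 analyzes the design, Section 6 gives examples, and Section 7 concludes.

**Notation.** Logarithms are natural. $H$ is entropy, $h$ is differential entropy, and $|\cdot|$ is the Euclidean norm. Matrix errors are measured in operator norm. Constants $c,C>0$ depend only on the constant $\Lambda$ introduced below. The symbol $o(\cdot)$ refers to $n\to\infty$, uniformly in time and in the distributions involved. All statements are for sufficiently large $n$.

## 2 Packetized Predictive Control under a Rate Limit

Consider the plant
$$x(k+1)=Ax(k)+Bu(k)+v(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R, \tag{1}$$
with deterministic $x(0)$ and independent disturbances $v(k)\sim\mathcal N(0,V)$. The order $n$ is even, and $A$ is block diagonal with blocks
$$e^{a_j/T}\begin{bmatrix}\cos\omega_j&-\sin\omega_j\\ \sin\omega_j&\cos\omega_j\end{bmatrix},\qquad j=1,3,\dots,n-1 .$$
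For odd $j$ put $a_{j+1}=a_j$ and $\omega_{j+1}=-\omega_j$. The number $T$ is the time scale on which the modes decay or grow.

For a positive semidefinite matrix $X$, let $\overline X$ be the diagonal matrix obtained by averaging the two diagonal entries of each block. Write $\overline V=W/T$ with $W=\operatorname{diag}(w_j)$. The matrix $V$ may have rank one.

**Assumption 2.1 (Dropouts).** The dropout pattern is deterministic, and at least one of any $N$ consecutive packets arrives.

A *scheme* sends at each time $k$ a discrete message $M_k$ of finite entropy. The message may depend on $x(0),\dots,x(k)$, on acknowledgments, on private randomness, and on shared randomness $\xi$. All this randomness is independent of the disturbances. The input $u(k)$ may be any function of $\xi$ and of the messages delivered up to time $k$.

The *cost* and the *packet rate* of a scheme are
$$\sup\ \limsup_{m\to\infty}\frac1m\sum_{k<m}\mathbb E\sum_jq_jx_j(k)^2,
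\qquad
R=\sup\ \max_{0\le r<N}\ \limsup_{m\to\infty}\frac1m\sum_{i<m}H(M_{r+iN}\mid\xi).$$
The suprema are over dropout patterns, and the weights $q_j>0$ are constant on blocks. The maximum over $r$ is taken because each of these $N$ subsequences may be the only one to arrive. The ordinary average entropy per packet is at most $R$. In turn, $R$ is at most any uniform bound on the expected lengths of prefix-coded packets.

A *PPC scheme* is the special case $M_k=(u_0(k),\dots,u_{N-1}(k))$, in which the buffer applies $u_i(k)$ at time $k+i$ unless a newer packet has arrived. Its *scalar rate* $R_{\rm sc}\ge R$ is defined like $R$, with $H(M_k\mid\xi)$ replaced by $\sum_iH(u_i(k)\mid\xi)$. This is the rate of memoryless scalar entropy coding.

For a cost level $J>0$ define
$$R^*=\log|\det A|+\frac1{2TJ}\Big(\sum_j\sqrt{q_jw_j}\Big)^2. \tag{2}$$

It is convenient to divide $x_j$ by $\sigma_j$, where $\sigma_j^2=J\sqrt{w_j/q_j}\big/\sum_i\sqrt{q_iw_i}$. In the new coordinates $q_j$ is proportional to $w_j$. After rescaling the cost and the input, we have
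$$q_j=w_j,\quad J=\operatorname{tr}W,\quad |B|=1,\quad R^*=\frac{\operatorname{tr}D}{2T},
\qquad D=\operatorname{diag}(d_j),\quad d_j=2a_j+w_j .$$
**We use these coordinates from now on.** We consider a sequence of problems with $n\to\infty$, and put $\ell=\log(T/n)$.

**Assumption 2.2 (Many slow modes).** There is a constant $\Lambda$ for which the following hold.

1. The numbers $w_j$, $d_j$ and $n(\overline{BB^\top})_{jj}$ lie in $[1/\Lambda,\Lambda]$.
2. $\ell\to\infty$, $\ell^4\le n$ and $N\le T/\ell^2$.
3. The least distance $\gamma$ between two of the $\omega_j$, modulo $2\pi$, is at least $\ell^3/T$.

**Assumption 2.3 (Non-resonance).** Let $\rho(k)=\sum_jd_j\cos(k\omega_j)/\operatorname{tr}D$. The number $\Gamma$ of integers $k\in[0,T]$ with $|\rho(k)|>\ell^{-2}$ satisfies $\log\Gamma=o(\ell)$.

We call the input *matched* if $\overline{BB^\top}=D/\operatorname{tr}D$. Section 6 gives matched examples and verifies the frequency conditions for random frequencies.

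## 3 Design of Sparse Control Packets

Suppose that the input is matched. Set
$$L=\lceil T/\ell^2\rceil,\quad \delta=L/T,\quad \alpha=\sqrt{2\ell},\quad s=\Big\lceil\frac{\delta\operatorname{tr}D}{\alpha^2}\Big\rceil,\quad \varepsilon=\ell^{-1/2},\quad\kappa=n/\ell .$$
Then $s\to\infty$ and $s\ell=(1+o(1))LR^*$.

Inputs are planned in blocks of $L$ steps. For $\mathbf u=(u_0,\dots,u_{L-1})$ let
$$b_k=A^{-k-1}B,\qquad S_\tau(\mathbf u)=\sum_{k<\tau}u_kb_k,\qquad
P(\mathbf u)=|S_L(\mathbf u)|^2+\frac1L\sum_{\tau<L}|S_\tau(\mathbf u)|^2 .$$
Note that $|b_k|=1+O(\delta)$. Without noise, the inputs $\mathbf u$ take a state $y$ to $A^\tau(y+S_\tau(\mathbf u))$ in $\tau$ steps. We use the least-squares objective
$$F_y(\mathbf u)=|y+S_L(\mathbf u)|^2+\varepsilon P(\mathbf u).$$
A *pulse* is a vector in $\mathbb R^L$ with one nonzero entry, equal to $\pm\alpha$. The following is matching pursuit [15] with a fixed step size.

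> **Algorithm 1** (input $y$, output $\mathbf u$).
> Start from $\mathbf u=0$. While $P(\mathbf u)\le\kappa$, and at most $s$ times:
> 1. Find a pulse $p$ minimizing $F_y(\mathbf u+p)$.
> 2. If $F_y(\mathbf u+p)\ge F_y(\mathbf u)$, stop. Otherwise replace $\mathbf u$ by $\mathbf u+p$.

A pulse has $P(p)\le C\ell\le C\kappa$. The output therefore always satisfies
$$P(\mathbf u)\le Cn/\ell,\qquad \|\mathbf u\|_1\le s\alpha. \tag{3}$$

**Packets.** Block $i$ starts at time $iL$, and block $0$ has zero input. At time $(i-1)L$ the controller forms the noise-free prediction $y_i$ of $x(iL)$. It applies Algorithm 1 to $y_i$ to obtain the inputs $\mathbf u_i$ of block $i$. Each packet contains the next $N$ planned inputs, which are available because $N\le L$. By Assumption 2.1, the plant receives exactly the planned inputs. No acknowledgments are used.

If $z_i=x(iL)-y_i$, then
$$y_{i+1}=A^L\big(y_i+S_L(\mathbf u_i)+z_i\big). \tag{4}$$
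The vector $z_i$ is Gaussian and independent of $(y_i,\mathbf u_i)$.

**Coding.** Every entry is $\alpha$ times an integer $m$. We code it with the fixed distribution
$$Q(m)=\frac{1-t}{1+t}\,t^{|m|},\qquad t=s/L .$$
By (3), the ideal code length of any block is at most
$$L\log\frac{1+t}{1-t}+s\log\frac Ls=(1+o(1))LR^*. \tag{5}$$
This also bounds the sum of the entropies of the entries, and hence $H(\mathbf u_i)$. Arithmetic coding realizes the ideal length within two bits per packet. That overhead is negligible when $NR^*\to\infty$.

## 4 Bit-Rate Analysis

Assumptions 2.1 and 2.2 are in force from here on.

**Theorem 4.1 (Sparse packets).** Suppose that Assumption 2.3 holds.

(a) Let the input be matched and let $a_j\le-1/\Lambda$ for all $j$. Then the PPC scheme of Section 3 satisfies
$$\text{cost}\le(1+o(1))J,\qquad R_{\rm sc}\le(1+o(1))NR^*. \tag{6}$$
The long-run fraction of nonzero entries is at most $(1+o(1))R^*/\ell$.

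(b) Let the input be matched, with no sign condition on the $a_j$. Then (6) holds once the periodic refresh step of Section 5.3 is added. The fraction of nonzero entries is $o(R^*)$.

(c) If $\gamma\ge n/T$, then (a) and (b) hold without the matching condition, provided that a suitable fixed FIR filter of length $O(T/n)$ is placed between the buffer and the plant.

**Theorem 4.2 (All schemes).** Every sequence of schemes with cost at most $(1+o(1))J$ has $R\ge(1-o(1))NR^*$.

**Theorem 4.3 (Dense packets).** Consider a sequence of schemes with cost at most $(1+o(1))J$, and fix $C_0,h_0>0$.

(a) Suppose that, for each dropout pattern, the plant input vanishes outside a deterministic set of times of upper density at most $C_0R^*$. Then $\liminf R/(NR^*)>1$.

(b) Suppose that the schemes are PPC schemes in which each entry $u_i(k)$ is either identically zero or has $H(u_i(k)\mid\xi)\ge h_0$. Then $\liminf R_{\rm sc}/(NR^*)>1$.

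Part (b) includes finely quantized quadratic designs, even if they act only at a reduced set of prescribed times. To reach the limit with scalar coding, a PPC scheme must use entries of vanishing entropy.

### 4.1 Two lemmas

**Lemma 4.4.** Let $X\succeq0$, let $m\le T$, and let $\mathcal I\subset[-m,m]$ consist of $m$ consecutive integers. With $\eta_m=C(m/T+1/(m\gamma))$,
$$(1-\eta_m)\,m\overline X\preceq\sum_{k\in\mathcal I}A^kX(A^k)^\top\preceq(1+\eta_m)\,m\overline X .$$

*Proof.* By linearity we may take $X=bb^\top$. For $x\in\mathbb R^n$,
$$x^\top A^kb=\sum_j\zeta_je^{ka_j/T}e^{\mathrm ik\omega_j},\qquad |\zeta|^2=x^\top\overline Xx .$$
The Montgomery–Vaughan inequality [18] gives, for every $\zeta\in\mathbb C^n$,
$$\Big|\sum_{k\in\mathcal I}\Big|\sum_j\zeta_je^{\mathrm ik\omega_j}\Big|^2-m|\zeta|^2\Big|\le\frac{2\pi}\gamma|\zeta|^2 .$$
Expand $e^{ka_j/T}$ in its power series and apply this bound to each term. Since $|a_j|\le\Lambda$, the terms of positive degree have total $\ell^2(\mathcal I)$ norm at most $(e^{\Lambda m/T}-1)(m+2\pi/\gamma)^{1/2}|\zeta|$. The claim follows. ∎

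Call a centered Gaussian vector with covariance $\delta W+o(\delta)$ a *block noise*. Since $\eta_L=O(1/\ell)$, the vector $z_i$ in (4) is a block noise.

Let $x$ have finite second moments and finite differential entropy. Define
$$\nu_j=\frac{e^{2h(x_j\mid x_1,\dots,x_{j-1})}}{2\pi e},\qquad
e_j=\mathbb Ex_j^2-2\sqrt{\nu_j}+1,\qquad \mathcal E(x)=\sum_je_j .$$
The relative entropy of $x$ with respect to $\mathcal N(0,I)$ is
$$\mathcal K(x)=\tfrac12\mathbb E|x|^2-h(x)+\tfrac n2\log2\pi=\tfrac12\sum_j\big(\mathbb Ex_j^2-1-\log\nu_j\big).$$

**Lemma 4.5.**

(a) There is a vector $g\sim\mathcal N(0,I)$, defined jointly with $x$, such that $\mathbb Ex_jg_j\ge\sqrt{\nu_j}$ for all $j$. Moreover $e_j\ge0$ and
$$\mathbb E|x-g|^2\le\mathcal E(x)\le2\mathcal K(x),\qquad \mathbb E|x|^2\le2n+2\mathcal E(x).$$

(b) Let $\mathcal F$ be side information with $h(x\mid\mathcal F)$ finite, and let $z$ be a block noise independent of $(x,\mathcal F)$. Then
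$$h(x+z\mid\mathcal F)-h(x\mid\mathcal F)\ge\frac\delta2\sum_jw_j\big(3-2\sqrt{\nu_j}\big)-o(\delta)\big(n+\mathbb E|x|^2\big).$$

*Proof.* (a) We use the triangular coupling of [17]. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For a scalar $X$ with density $f$ and distribution function $F$, put $G=\Phi^{-1}(F(X))$. Then
$$\mathbb EXG=\int\mathbb E[G\,1_{X>t}]\,dt=\int\varphi\big(\Phi^{-1}(F(t))\big)\,dt\ge\mathbb E\frac{\varphi(G)}{f(X)}\ge\frac{e^{h(X)}}{\sqrt{2\pi e}},$$
where the last step is Jensen's inequality.

Apply this to the conditional law of $x_j$ given the earlier coordinates. The resulting variables $g_j$ are independent and standard normal, and Jensen's inequality gives $\mathbb Ex_jg_j\ge\sqrt{\nu_j}$. Hence $e_j\ge\mathbb E(x_j-g_j)^2$. The remaining claims follow from $\log\nu\le2(\sqrt\nu-1)$ and the triangle inequality.

(b) The covariance of $z$ dominates $\delta'W$ for some $\delta'=(1-o(1))\delta$. Adding independent noise increases entropy, so we may assume that $z\sim\mathcal N(0,\delta'W)$.

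The conditional entropy power inequality [19] states that
$$e^{2h(X+Z\mid Y)}\ge e^{2h(X\mid Y)}+2\pi e\operatorname{Var}Z$$
for a scalar Gaussian $Z$ independent of $(X,Y)$. Expand $h(x+z\mid\mathcal F)$ by the chain rule, and condition its $j$th term further on the earlier coordinates of $x$ and $z$. Conditioning on $\mathcal F$ can only decrease $\nu_j$. The entropy gain is therefore at least
$$\frac12\sum_j\log\Big(1+\frac{\delta'w_j}{\nu_j}\Big)\ge\frac{\delta'}2\sum_j\frac{w_j}{\nu_j+\delta'w_j}.$$
Now use $1/t\ge3-2\sqrt t$, together with $\sqrt{\nu_j+\delta'w_j}\le\sqrt{\nu_j}+C\sqrt\delta$ and $\nu_j\le\mathbb Ex_j^2$. ∎

### 4.2 Proofs of the lower bounds

*Proof of Theorem 4.2.* Let only the packets sent at multiples of $N$ arrive. Let $\mathcal F_k$ be generated by $\xi$ and the messages delivered before time $k$, and put $h_k=h(x(k)\mid\mathcal F_k)$.

For $k\ge L$, the state is a nondegenerate Gaussian vector plus an $\mathcal F_k$-measurable vector. The messages have finite entropy, so $h_k$ is finite. Since the average cost is finite, $h_k\le O(\log k)$ as $k\to\infty$ with $n$ fixed.

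We have $x(k+L)=A^L(x(k)+S+z)$, where $S$ is $\mathcal F_{k+L}$-measurable and $z$ is a block noise independent of $(x(k),\mathcal F_k)$. Let $H_k$ be the sum of $H(M_t\mid\xi)$ over the deliveries in $[k,k+L)$. Then
$$h_{k+L}\ge\delta\sum_ja_j+h(x(k)+z\mid\mathcal F_k)-H_k .$$
Apply Lemma 4.5(b) to $x(k)$, and use $3-2\sqrt{\nu_j}=2-\mathbb Ex_j^2+e_j$. This gives
$$H_k+h_{k+L}-h_k\ge\delta\sum_j\Big(a_j+w_j-\tfrac12w_j\mathbb Ex_j(k)^2+\tfrac12w_je_j\Big)-o(\delta)\big(n+\mathbb E|x(k)|^2\big).$$

Now average over $k$. The differences $h_{k+L}-h_k$ telescope. Each delivery is counted at most $L$ times, so the average of $H_k$ is asymptotically at most $LR/N$. The cost is at most $\operatorname{tr}W+o(n)$. We obtain
$$\frac1{2\Lambda}\limsup_{m\to\infty}\frac1m\sum_{k=L}^{m}\mathcal E(x(k))\le T\Big(\frac RN-R^*\Big)+o(n). \tag{7}$$
The left side is nonnegative and $TR^*\ge cn$, so the theorem follows. ∎

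*Proof of Theorem 4.3.* (a) Suppose that $R/(NR^*)\to1$ along a subsequence, and use the same dropout pattern. By (7), $\mathcal E(x(k))=o(n)$ outside a set of times of upper density $o(1)$.

Fix $\delta_0<\min\{1,1/(2C_0\Lambda)\}$ and let $m=\lfloor\delta_0T\rfloor$. By Markov's inequality, the set of $k$ for which $[k,k+m)$ contains more than $n/2$ permitted input times has upper density at most $1/2$. We can therefore choose $k$ outside this set with $\mathcal E(x(k))+\mathcal E(x(k+m))=o(n)$.

Let $\Pi$ project onto the orthogonal complement of the vectors $A^{-t-1}B$ for which $0\le t<m$ and $k+t$ is permitted. Then $\Pi$ has rank at least $n/2$, and
$$\Pi A^{-m}x(k+m)=\Pi x(k)+\Pi z .$$
Here $z$ is centered and independent of $x(k)$. By Lemma 4.4, its covariance is $\delta_0W+O(\delta_0^2)+o(1)$. Taking second moments and using Lemma 4.5(a) gives
$$\operatorname{tr}\big(\Pi\operatorname{diag}(e^{-2\delta_0a_j})\big)=\operatorname{tr}\Pi+\delta_0\operatorname{tr}(\Pi W)+O(\delta_0^2n)+o(n).$$
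Thus $\operatorname{tr}(\Pi D)\le C\delta_0n+o(n)$. But $\operatorname{tr}(\Pi D)\ge n/(2\Lambda)$, a contradiction for small $\delta_0$.

(b) If $R_{\rm sc}\le2NR^*$, then under the same pattern the applied entries that are not identically zero have upper density at most $2R^*/h_0$. The proof of (a) applies, and $R_{\rm sc}\ge R$. ∎

## 5 Optimization via Matching Pursuit

Assumption 2.3 holds throughout this section. The input is matched until Section 5.4.

### 5.1 One block

We compare the greedy choice with a random one, as in [16]. The random pulse is used only in the proof.

**Lemma 5.1.** There is a set $\mathcal G\subset\{g:|g|^2\le2n\}$ of standard Gaussian measure $1-o(1)$ with the following property. For each $g\in\mathcal G$, some probability distribution on pulses has a mean $\bar p$ satisfying
$$|sS_L(\bar p)+\delta Dg|=o(\delta\sqrt n),\qquad s^2P(\bar p)\le C\delta^2n .$$

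*Proof.* Let $g\sim\mathcal N(0,I)$, $Y_k=\langle g,b_k\rangle/|b_k|$ and $r_{kl}=\mathbb EY_kY_l$. By matching, $r_{kl}=\rho(k-l)+O(\delta)$. Hence $|r_{kl}|\le C\ell^{-2}$, apart from at most $2\Gamma L$ exceptional pairs. Lemma 4.4 gives
$$\frac1L\sum_kb_kb_k^\top=\frac D{\operatorname{tr}D}+o(1/n),\qquad\text{and hence}\qquad\frac1{L^2}\sum_{k,l}r_{kl}^2\le\frac Cn. \tag{8}$$

Put $\beta=\Gamma n/L$, so that $(1-o(1))\ell\le\log(1/\beta)\le\ell$. Choose $\theta$ with $\mathbb P(|Y_0|>\theta)=\beta$, and define
$$\chi(t)=\beta^{-1}1_{|t|>\theta},\qquad\psi(t)=\operatorname{sgn}(t)\chi(t),\qquad\mu=\mathbb EY_0\psi(Y_0).$$
The Gaussian tail estimates give $\mu=(1+o(1))\theta=(1+o(1))\alpha$.

For $f\in\{\chi,\psi\}$, let $\hat f_m$ be its coefficients in the orthonormal Hermite basis. Gaussian hypercontractivity [20] states that $\sum_mt^m\hat f_m^2\le\|f\|_{1+t}^2$ for $0\le t\le1$. Taking $t=1/\ell$ gives
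$$\sum_m\ell^{-m}\hat f_m^2\le\beta^{-2/(\ell+1)}\le e^2 .$$
The function $\chi-1$ contains only degrees at least $2$, and $\tilde\psi(t)=\psi(t)-\mu t$ only degrees at least $3$. Degree $m$ contributes $\hat f_m^2r_{kl}^m$ to a covariance. For nonexceptional pairs it follows that
$$|\operatorname{Cov}(\chi(Y_k),\chi(Y_l))|\le C(\ell r_{kl})^2,\qquad
|\mathbb E\tilde\psi(Y_k)\tilde\psi(Y_l)|\le C|\ell r_{kl}|^3 .$$
For exceptional pairs, both quantities are at most $1/\beta$.

Put $Z=L^{-1}\sum_k\chi(Y_k)$ and $E_\tau=L^{-1}\sum_{k<\tau}\tilde\psi(Y_k)b_k$. Then $\mathbb EZ=1$. Using (8), for every $\tau\le L$,
$$\operatorname{Var}Z\le\frac2n+\frac C{\ell^2},\qquad
\mathbb E|E_\tau|^2\le\frac Cn+\frac{C\ell^3\ell^{-4}}{L^2}\sum_{k,l}r_{kl}^2\le\frac Cn .$$
Let $\mathcal G$ be the set on which
$$|g|^2\le2n,\qquad|Z-1|\le\ell^{-1/2},\qquad|E_L|^2+\frac1L\sum_{\tau<L}|E_\tau|^2\le\frac{\sqrt\ell}n .$$
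It has measure $1-o(1)$ by the inequalities of Chebyshev and Markov.

For $g\in\mathcal G$, choose $k$ uniformly among the indices with $|Y_k|>\theta$, and place the value $-\alpha\operatorname{sgn}Y_k$ there. The mean of this pulse satisfies
$$S_\tau(\bar p)=-\frac\alpha Z(\mu G_\tau g+E_\tau),\qquad G_\tau=\frac1L\sum_{k<\tau}\frac{b_kb_k^\top}{|b_k|}.$$
By (8), $0\preceq G_\tau\preceq G_L=D/\operatorname{tr}D+o(1/n)$. Also $s\alpha\mu/Z=(1+o(1))\delta\operatorname{tr}D$ and $s\alpha\,\ell^{1/4}/\sqrt n=o(\delta\sqrt n)$. Both claims follow. ∎

**Lemma 5.2.** Let $y$ have finite second moments and finite differential entropy, and let $\mathbf u$ be the output of Algorithm 1. With $\nu_j$ defined from $y$,
$$\mathbb E|y+S_L(\mathbf u)|^2\le\mathbb E|y|^2+\delta\sum_jd_j\big(1-2\sqrt{\nu_j}\big)+o(\delta)\big(n+\mathbb E|y|^2\big).$$

*Proof.* Couple $y$ with $g$ as in Lemma 4.5(a), and first fix an outcome with $g\in\mathcal G$. Let $\mathbf u'$ be any vector with $P(\mathbf u')\le\kappa$. The best pulse does at least as well as the random pulse of Lemma 5.1. Expanding the squares and applying Cauchy–Schwarz to the form $P$ gives
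$$s\min_p\big[F_y(\mathbf u'+p)-F_y(\mathbf u')\big]\le2\langle y,sS_L(\bar p)\rangle+4s\sqrt{\kappa P(\bar p)}+(1+o(1))s\alpha^2\le\Omega,$$
where
$$\Omega=-2\delta\langle y,Dg\rangle+\delta\operatorname{tr}D+\eta\delta(n+|y|^2)$$
for a deterministic $\eta\ge0$ with $\eta=o(1)$.

Write $X=|y+S_L(\mathbf u)|^2-|y|^2$. Since the objective never increases, we always have $X\le-\varepsilon P(\mathbf u)\le0$. The algorithm can end in three ways.

- It accepts $s$ pulses. Each changes the objective by at most $\Omega/s$, so $X\le\Omega$.
- It finds no improving pulse. Then $\Omega\ge0\ge X$.
- It reaches $P(\mathbf u)>\kappa$. Then $X\le-\varepsilon\kappa$, while
$$\Omega\ge-C\delta\sqrt n\,|y|\ge-\varepsilon\kappa-\frac{C\delta^2n}{\varepsilon\kappa}|y|^2 .$$
Since $\delta n/(\varepsilon\kappa)=O(\ell^{-1/2})$, we get $X\le\Omega+o(\delta)|y|^2$.

For $g\notin\mathcal G$ we use $X\le0$. Since $\mathbb E[|g|^21_{g\notin\mathcal G}]=o(n)$, Cauchy–Schwarz gives $\mathbb E[|\langle y,Dg\rangle|1_{g\notin\mathcal G}]=o(n+\mathbb E|y|^2)$. Take expectations and use $\mathbb E\langle y,Dg\rangle\ge\sum_jd_j\sqrt{\nu_j}$. ∎

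### 5.2 The closed loop

Lemma 5.2 guarantees less when the state has low entropy. By Lemma 4.5(b), the disturbance then adds more entropy. The two effects cancel, and only the growth rates of the open-loop plant remain.

**Proposition 5.3.** Let $y$ and $\mathbf u$ be as in Lemma 5.2, and let $y^+=A^L(y+S_L(\mathbf u)+z)$ with an independent block noise $z$. With $e_j$ defined from $y$,
$$\mathcal K(y^+)-\mathcal K(y)\le\delta\sum_ja_je_j+o(\delta)\big(n+\mathcal E(y)\big). \tag{9}$$

*Proof.* We omit errors of size $o(\delta)(n+\mathbb E|y|^2)$, which have the stated form by Lemma 4.5(a). We have $(A^L)^\top A^L=\operatorname{diag}(e^{2\delta a_j})$, and $|S_L(\mathbf u)|^2=o(n)$ by (3). Lemma 5.2 therefore gives
$$\mathbb E|y^+|^2-\mathbb E|y|^2\le\delta\sum_j\Big(d_j(1-2\sqrt{\nu_j})+2a_j\mathbb Ey_j^2+w_j\Big).$$

Next,
$$h(y+S_L(\mathbf u)+z)\ge h(y+z\mid\mathbf u)\ge h(y+z)-H(\mathbf u).$$
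By (5) and Lemma 4.5(b),
$$2h(y^+)-2h(y)\ge\delta\sum_j\Big(2a_j+w_j(3-2\sqrt{\nu_j})-d_j\Big).$$
Subtract and substitute $d_j=2a_j+w_j$. The terms containing $w_j$ cancel, which leaves
$$2\mathcal K(y^+)-2\mathcal K(y)\le2\delta\sum_ja_j\big(\mathbb Ey_j^2-2\sqrt{\nu_j}+1\big).\qquad∎$$

We also need the cost inside a block. The state $x(iL+\tau)$ equals $A^\tau(y_i+S_\tau(\mathbf u_i))$ plus noise of second moment $O(\delta n)$. The rotations in $A$ commute with $W$. By (3) and Lemma 4.5(a),
$$\frac1L\sum_{\tau<L}\mathbb E\,x(iL+\tau)^\top Wx(iL+\tau)\le\operatorname{tr}W+C\Big(\sqrt{n\,\mathcal E(y_i)}+\mathcal E(y_i)\Big)+o(n). \tag{10}$$

*Proof of Theorem 4.1(a).* For $i\ge2$, the vector $y_i$ has finite second moments and an independent nondegenerate Gaussian component. Thus $\mathcal K(y_i)$ is finite, and (9) gives
$$\mathcal K(y_{i+1})-\mathcal K(y_i)\le-\frac\delta{2\Lambda}\mathcal E(y_i)+o(\delta n).$$
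Since $\mathcal K\ge0$, summation shows that the long-run average of $\mathcal E(y_i)$ is $o(n)$. The cost bound follows from (10) and Jensen's inequality.

The packets sent at times $r,r+N,r+2N,\dots$ contain each planned input from time $r$ onward exactly once. So (5) gives the rate bound. The fraction of nonzero entries is at most $s/L=(1+o(1))R^*/\ell$. ∎

### 5.3 Undamped and unstable modes

Without uniform damping, (9) allows $\mathcal K$ to grow exponentially on the time scale $T$. We counter this by occasionally making the state almost exactly Gaussian. The step uses the flatness of a periodized Gaussian density, an idea familiar from lattice theory [22].

*Proof of Theorem 4.1(b).* Fix a small $\Delta>0$. The controller repeats a cycle made up of:

1. $\lceil c_0/\delta\rceil$ blocks with zero input;
2. one refresh block;
3. $\lceil1/(\delta\Delta)\rceil$ blocks of Algorithm 1.

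*The refresh block.* At this block the prediction is $y=y'+z'$. Here $y'$ is the freely propagated prediction from the first idle block, and $z'\sim\mathcal N(0,\Sigma)$ is independent of $y'$. The controller knows both vectors. For a small constant $c_0$, we have $c_1I\preceq\Sigma\preceq I/2$ with a constant $c_1>0$.

The theorem of Batson, Spielman and Srivastava [21] provides weights $t_k\ge0$, at most $4n$ of them nonzero, such that
$$\sum_kb_kb_k^\top\preceq\sum_kt_k^2b_kb_k^\top\preceq9\sum_kb_kb_k^\top .$$
Let $U$ have the nonzero vectors $t_kb_k$ as its columns. By (8), we can rescale the weights so that $cI\preceq UU^\top\preceq c_1I$.

Using private randomness, the controller writes $z'=U\zeta+z''$ with independent $\zeta\sim\mathcal N(0,I)$ and $z''\sim\mathcal N(0,\Sigma-UU^\top)$. It does so by drawing $\zeta$ from its conditional law given $z'$. It also draws an independent $g_0\sim\mathcal N(0,I-\Sigma)$ and sets $\lambda=U^\top(UU^\top)^{-1}(y'-g_0)$. Then
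$$y=g_0+z''+U(\lambda+\zeta).$$
For each column $k$, it independently draws $\zeta_k'$ from the set $\lambda_k+\zeta_k+\Delta\mathbb Z$, with probabilities proportional to $\varphi$. It applies the input $t_km_k$ at position $k$, where $m_k=\zeta_k'-\lambda_k-\zeta_k\in\Delta\mathbb Z$. The result is
$$y+S_L(\mathbf u)=g_0+z''+U\zeta' .$$

*Distance from the Gaussian law.* Let $\Theta(t)=\sum_{i\in\mathbb Z}\varphi(t+i\Delta)$. Poisson summation gives $\Delta\Theta(t)=1+O(e^{-1/\Delta^2})$ uniformly in $t$. Given $(y',g_0,z'')$, the $\zeta_k'$ are independent with densities
$$\varphi(t)\,\frac{\Theta(t-\lambda_k)}{\Theta(t)}=\varphi(t)\big(1+O(e^{-1/\Delta^2})\big).$$
If these densities were exactly $\varphi$, then $g_0+z''+U\zeta'$ would be $\mathcal N(0,I)$. By the data processing inequality,
$$\mathcal K(y+S_L(\mathbf u))\le Cne^{-1/\Delta^2},$$
whatever the law of $y'$. Adding a block noise and multiplying by $A^L$ raises $\mathcal K$ by at most $O(\delta n)$.

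During the blocks of Algorithm 1, (9) and $\mathcal E\le2\mathcal K$ give $\mathcal K(y_{i+1})\le(1+C\delta)\mathcal K(y_i)+o(\delta n)$. Throughout these blocks, and at the start of the next cycle, we therefore have
$$\mathcal K(y_i)\le Ce^{C/\Delta}\big(e^{-1/\Delta^2}+o(1)\big)n .$$
Let $\Delta\to0$ sufficiently slowly with $n$. This bound is then $o(n)$, and by (10) these blocks have average cost at most $J+o(n)$.

*Price of the refresh.* In every cycle after the first, $\mathbb E|y'|^2\le Cn$, and hence $\sum_k\mathbb Em_k^2\le Cn$. Every column submatrix of $U$ has bounded norm. Thus $\mathbb E|x(k)|^2\le Cn$ during the idle and refresh blocks. These occupy a fraction $O(\Delta)$ of the time, so they add $o(n)$ to the cost.

An integer variable $X$ has $H(X)\le\frac12\log\big(2\pi e(\mathbb EX^2+\frac1{12})\big)$. By concavity, $\sum_kH(m_k)\le Cn\log(1/\Delta)$. The refresh positions are fixed in advance and have their own scalar codes. A cycle lasts at least $T/\Delta$ steps, so they add $O(\Delta\log(1/\Delta))R^*=o(R^*)$ nats per step. Finally, the fraction of nonzero entries is at most $s/L+4n\Delta/T=o(R^*)$. ∎

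### 5.4 Unmatched inputs

*Proof of Theorem 4.1(c).* Choose a matched unit vector $\tilde B$. Let $m=\lceil C_1T/n\rceil$ for a large constant $C_1$, so that $m\le L$ and $\eta_m\le1/2$. By Lemma 4.4, all $n$ singular values of $[B,A^{-1}B,\dots,A^{-m+1}B]$ are of order $\sqrt{m/n}$. Let $f$ be the minimum-norm solution of
$$\sum_{t<m}f_tA^{-t}B=\tilde B .$$
Every partial sum on the left then has norm at most $C$.

Pass the buffer output $u$ through the filter $f$. Let $\tilde x$ solve (1) with $\tilde B$ in place of $B$, with the unfiltered input $u$, and with the same disturbances. The effects of $u(k')$ on $x(k)$ and $\tilde x(k)$ agree once $k-k'\ge m$. Hence
$$|x(k)-\tilde x(k)|\le C\sum_{k-m<k'<k}|u(k')| .$$
The controller can compute $\tilde x$, and it applies (a) or (b) to that state.

Each window in the sum meets at most two blocks. Block $i$ therefore contributes at most $Cm\|\mathbf u_i\|_1^2$ to $\sum_k|x(k)-\tilde x(k)|^2$.

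- For Algorithm 1, $\|\mathbf u_i\|_1\le C\delta n$. This contributes $O(\delta n)$ per step.
- For a refresh block, $\mathbb E\|\mathbf u_i\|_1^2\le\sum_kt_k^2\sum_k\mathbb Em_k^2\le Cn^2$. This contributes $O(\Delta n)$ per step.

The time average of $\mathbb E|x-\tilde x|^2$ is thus $o(n)$, and (6) carries over to $x$. ∎

## 6 Examples

### 6.1 Random frequencies

Fix the other data subject to Assumption 2.2(1)–(2), with $n^4\le T\le\exp(n^{1/6})$. Draw the $n/2$ block frequencies independently from a fixed bounded density on $(0,\pi)$. A union bound gives $\gamma\ge n/T\ge\ell^3/T$ with probability $1-O(n^3/T)$.

By Bessel's inequality, $|\mathbb E\cos k\omega_1|>\ell^{-2}/2$ for only $O(\ell^4)$ values of $k$. By Hoeffding's inequality, $|\rho(k)-\mathbb E\cos k\omega_1|\le\ell^{-2}/2$ for all $k\le T$, except with probability at most $2(T+1)e^{-cn/\ell^4}=o(1)$. Hence $\Gamma=O(\ell^4)$.

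All the frequency conditions of Theorem 4.1 therefore hold with probability tending to one.

### 6.2 Disturbances at the input

Suppose that $V$ is a multiple of $BB^\top$, and that Assumptions 2.2 and 2.3 hold.

If the plant is undamped, then $D=W$ is proportional to $\overline{BB^\top}$. The input is matched for every admissible choice of weights and cost level, so no filter is needed.

If the plant is uniformly damped, take $q_j\propto a_j^2/w_j$ in the original coordinates. In normalized coordinates, $w_j$, $d_j$ and $|a_j|$ are then proportional, so the input is again matched. Let $J$ be a fixed fraction $\lambda\in(0,1)$ of $\sum_jq_jw_j/(2|a_j|)$, which is the open-loop cost to first order. The minimum packet rate is
$$(1+o(1))\,N\Big(\frac1\lambda-1\Big)\log\frac1{|\det A|}.$$
It is attained by Algorithm 1, the single code $Q$, and the buffer alone.

## 7 Conclusion

For plants with many slow, separated and non-resonant modes, greedy sparse packets with memoryless scalar coding attain the minimum packet rate to first order. Vector quantization, decoder memory and acknowledgments cannot improve on them. Scalar-coded packets whose used entries all carry at least a fixed entropy lose a constant factor. For this class, that explains the advantage of sparsity reported in [1] and shows that it cannot be enlarged.

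The results are asymptotic, and our error bounds decay slowly. They give no numerical guarantee for low-order plants such as the example in [1]. Fixed plant order, cost levels at which some modes are best left uncontrolled, and unbounded dropout bursts are not covered.

## References

1. M. Nagahara, D. E. Quevedo and J. Østergaard, "Packetized predictive control for rate-limited networks via sparse representation," arXiv:1308.0002.
2. M. Nagahara, D. E. Quevedo and J. Østergaard, "Sparse packetized predictive control for networked control over erasure channels," *IEEE Trans. Automat. Control* 59, 2014.
3. M. Barforooshan, M. Nagahara and J. Østergaard, "Sparse packetized predictive control of disturbed plants over channels with data loss," arXiv:2108.08681.
4. A. Bemporad, "Predictive control of teleoperated constrained systems with unbounded communication delays," *Proc. IEEE CDC*, 1998.
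5. D. E. Quevedo, J. Østergaard and D. Nešić, "Packetized predictive control of stochastic systems over bit-rate limited channels with packet loss," *IEEE Trans. Automat. Control* 56, 2011.
6. S. Tatikonda, A. Sahai and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Automat. Control* 49, 2004.
7. E. I. Silva, M. S. Derpich and J. Østergaard, "A framework for control system design subject to average data-rate constraints," *IEEE Trans. Automat. Control* 56, 2011.
8. V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Automat. Control* 64, 2019.
9. T. Cuvelier, T. Tanaka and R. W. Heath Jr., "Time-invariant prefix coding for LQG control," arXiv:2204.00588.
10. E. U. Atay, V. Chandrasekaran and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369.
11. D. Marco and D. L. Neuhoff, "Low-resolution scalar quantization for Gaussian sources and squared error," *IEEE Trans. Inform. Theory* 52, 2006.
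12. R. Venkataramanan, T. Sarkar and S. Tatikonda, "Lossy compression via sparse linear regression: computationally efficient encoding and decoding," arXiv:1212.1707.
13. A. No and T. Weissman, "Rateless lossy compression via the extremes," arXiv:1406.6730.
14. G. Reeves and R. Venkataramanan, "Lossy compression via sparse regression codes: generalized construction and finite-length bounds," arXiv:2608.14494.
15. S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.* 41, 1993.
16. L. K. Jones, "A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training," *Ann. Statist.* 20, 1992.
17. M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.* 6, 1996.
18. H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.* (2) 8, 1974.
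19. A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011, Chapter 2.
20. E. Nelson, "The free Markoff field," *J. Funct. Anal.* 12, 1973.
21. J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.* 41, 2012.
22. D. Micciancio and O. Regev, "Worst-case to average-case reductions based on Gaussian measures," *SIAM J. Comput.* 37, 2007.
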